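\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\usepackage[font=small,labelfont=bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{claim}[proposition]{Claim}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asynchronous Distributed Optimization with Stochastic Delays\\ and Non-Convex Components: Tight Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing a $\mu$-strongly convex, $L_f$-smooth average of $n$ functions that are split among $m$ machines, which report to a parameter server in random order. In this model, Glasgow and Wootters proved a rate of $\tilde O((n+\sqrt m\,\kappa)\log(1/\epsilon))$ iterations when every component is convex and smooth, where $\kappa$ is a condition number. We remove the convexity of the components, require their smoothness only in mean square, and determine the optimal rate. Suppose that the machines have comparable speeds and each holds at least $\log m$ functions. Our algorithm, ADCAST, computes one gradient per iteration and needs $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ iterations, which is the best rate available for this class even \emph{without delays}. More finely, if the components have Hessian variance $\delta^2$, the rate is $O((n+n^{3/4}\sqrt{\delta/\mu}+m^{2/3}\sqrt{L_f/\mu})\log(1/\epsilon))$. The factor $m^{2/3}$ becomes $\sqrt m$ for quadratics, or with two gradients per iteration. For ill-conditioned problems we match this last bound, up to a constant, by a lower bound for zero-respecting algorithms. We also obtain the optimal dependence on unequal machine speeds in the mean-square smooth class, and a faster rate under the original convexity assumption.
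\end{abstract}

\section{Introduction}
When training data is partitioned among many machines, a parameter server (PS) can either wait for all of them at every step or proceed asynchronously with stale information. The second option is hard to analyze because delays and data are coupled: a machine that is late withholds gradients that no other machine can supply.

\citet{gw} studied this situation for the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in a model where each iteration belongs to machine $j$ with probability $p_j$. They assume that every $f_i$ is convex and $L$-smooth, and that $f$ is $L_f$-smooth and $\mu$-strongly convex. Their main theorem gives the algorithm ADSAGA an iteration complexity of\footnote{Their theorem prints the prefactor as $m\pmin$. Their introduction and their proof give the reciprocal, which we use.}
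\begin{equation}\label{eq:gw}
\tilde O\left(\frac1{m\pmin}\left(n+\frac{\upsilon L}{\mu}+\frac{\sqrt{\upsilon mL_fL}}{\mu}\right)\log\frac1\epsilon\right),
\qquad \upsilon:=1+\frac mn\left(\frac{p_{\max}}{\pmin}\right)^2 .
\end{equation}
They give no lower bound, and their proof relies on the convexity of each component.

Some important convex objectives are sums of non-convex terms. The standard example is the shift-and-invert approach to PCA \citep{garber}. Without delays, such problems can be solved with $O((n+n^{3/4}\sqrt{L/\mu})\log(1/\epsilon))$ gradients \citep{katyushax}, and under mean-square smoothness this is essentially optimal \citep{zhougu}. However, the minibatch version of this method is only known to keep its rate up to batch size $\sqrt n$. With a batch of size close to $n$, its guarantee is no better than that of full-gradient acceleration.

We show that in the stochastic delay model the serial rate can be kept on as many as $n/\log n$ machines. We also identify a term of order $\sqrt m$ that no zero-respecting algorithm can avoid. Our algorithm has the machines compute gradients at \emph{forecasts} of future iterates, made over many time horizons.

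\subsection{Our Model and Assumptions}\label{sec:model}
\paragraph{Assumptions on the functions $f_i$.}
The average $f$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient. Its minimizer is $x^*$. The components are differentiable, and for some $\delta>0$,
\begin{equation}\label{eq:var}
\frac1n\sum_{i=1}^n\big|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\big|^2\le\delta^2|x-y|^2\qquad\forall x,y.
\end{equation}
This condition is known as bounded Hessian variance, or average second-order similarity \citep{khaled,svrs}. The components are \emph{mean-square $\bar L$-smooth} if $\frac1n\sum_i|\nabla f_i(x)-\nabla f_i(y)|^2\le\bar L^2|x-y|^2$ for all $x,y$, in which case we may take $\delta=L_f=\bar L$. Under the assumptions of \eqref{eq:gw}, co-coercivity lets us take $\delta=\sqrt{LL_f}$.

\paragraph{Distribution of the data.}
The sets $S_1,\dots,S_m$, each of size $n/m$, partition $[n]$. Only machine $j$ can evaluate $\nabla f_i$ for $i\in S_j$.

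\paragraph{Communication and delay model.}
We use the delay model of \citet{gw}. In every iteration, one machine $j$ is selected independently from a distribution $\mathcal P=(p_1,\dots,p_m)$ known to the PS. The machine reports the result of the job it received when it was last selected (nothing, the first time). The PS processes the report and gives it a new job, possibly an empty one. A job cannot be changed between selections. Unless we say otherwise, a job is \emph{one} gradient evaluation, at a point and an index in $S_j$ chosen by the PS. ADSAGA corresponds to always choosing the current iterate and a uniform index.

\begin{remark}[The price of a gradient difference]\label{rem:q}
Suppose that the PS decides that it needs $\nabla f_i(x)-\nabla f_i(x')$. Let $q$ be the number of times the machine holding $f_i$ must then be selected. With one gradient per job, $q=3$. If a job may contain two gradients, then $q=2$. We also have $q=2$ with one gradient per job when the $f_i$ are quadratic, since the difference equals $\nabla f_i(c+x-x')-\nabla f_i(c)$ for any point $c$ whose gradients have been stored. The distinction is worth more than a constant factor. At equal speeds, some machine is selected twice within about $\sqrt m$ iterations, but three times only after about $m^{2/3}$.
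\end{remark}

\begin{table}[t]
\centering\small
\caption{Rates for $p_j=\Theta(1/m)$, omitting the factor $\log(1/\epsilon)$. Here $N=n+m\ln m$. For the synchronous methods we list the published gradient complexity with minibatch size $m$, and charge nothing for waiting. The parameter $q$ is defined in Remark~\ref{rem:q}.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Components & Complexity\\ \hline
Synchronous KatyushaX & $L$-smooth & $O\big(n+n^{3/4}\sqrt{L/\mu}+\sqrt{mnL_f/\mu}\big)$\\
\textbf{Theorem~\ref{thm:main}}, $q=3$ & only \eqref{eq:var} & $O\big(N+N^{3/4}\sqrt{\delta/\mu}+m^{2/3}\sqrt{L_f/\mu}\big)$\\
\textbf{Theorem~\ref{thm:main}}, $q=2$ & only \eqref{eq:var} & $O\big(N+N^{3/4}\sqrt{\delta/\mu}+\sqrt{mL_f/\mu}\big)$\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & only \eqref{eq:var} & $\Omega\big(n^{3/4}\sqrt{\delta/\mu}+\sqrt{mL_f/\mu}\big)$\\ \hline
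ADSAGA & convex, $L$-smooth & $\tilde O\big(n+L/\mu+\sqrt{mL_fL}/\mu\big)$\\
ADSAGA with Catalyst & convex, $L$-smooth & $\tilde O\big(n+\sqrt{nL/\mu}+\sqrt{n/\mu}\,(mL_fL)^{1/4}\big)$\\
Synchronous Katyusha & convex, $L$-smooth & $O\big(n+\sqrt{nL/\mu}+m\sqrt{L_f/\mu}\big)$\\
\textbf{Theorem~\ref{thm:convex}}, $q=3$ & convex, $L$-smooth & $O\big(N+\sqrt{NL/\mu}+m^{2/3}L^{1/3}L_f^{1/6}/\sqrt\mu\big)$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
Let $N:=n+m\ln m$, so that $N\le2n$ when each machine holds at least $\ln m$ functions. Our main result, Theorem~\ref{thm:main}, is that ADCAST converges in
\begin{equation}\label{eq:rate}
k=O\left(\frac1{m\pmin}\left(N+N^{3/4}\sqrt{\frac\delta\mu}+m^{1-1/q}\sqrt{\frac{L_f}\mu}\right)\log\frac1\epsilon\right)
\end{equation}
iterations. Compared with \eqref{eq:gw}, the components need not be convex, the dependence on $\mu$ is accelerated, and the ratio $p_{\max}/\pmin$ has disappeared.

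Theorem~\ref{thm:lower} is a lower bound for zero-respecting algorithms. For ill-conditioned problems with $n\ge m\ln m$, it shows that \eqref{eq:rate} is optimal up to a constant in two settings (Corollary~\ref{cor}). The first is the mean-square smooth class, with one gradient per iteration and \emph{any} distribution $\mathcal P$. The second is the finer class described by $\delta$ and $L_f$, with $q=2$ and comparable speeds.

Our sampling procedure also helps under the assumptions of \eqref{eq:gw}. Theorem~\ref{thm:convex} uses one gradient per iteration and, apart from having $N$ in place of $n$, is at least as good as each earlier rate for convex components in Table~\ref{tab}. For a concrete comparison, take $m\approx n$, $L_f=L$ and $\kappa=L/\mu$, and ignore logarithms. The leading term in the table drops from $n\sqrt\kappa$ to $n^{3/4}\sqrt\kappa$ for non-convex components, and from $n^{3/4}\sqrt\kappa$ to $n^{2/3}\sqrt\kappa$ for convex ones.

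The proof has two new ingredients. One is an accelerated method whose own descent inequality pays for its forecast errors at every time scale, with no loss in the number of scales. The other is a sampler that turns the reports of whichever machines happen to be fast into conditionally unbiased estimates.

Our results have some limits. Unlike ADSAGA, our algorithms discard late reports and periodically wait for a full gradient; all of these iterations are counted. When $n<m\ln m$, the bounds in Corollary~\ref{cor} match only up to a factor $O(\log m)$. We do not know whether the factor $m^{2/3}$ is necessary when $q=3$.

\begin{remark}[Objectives that are not strongly convex]
Suppose that $f$ is only convex and $|x^0-x^*|\le D$. Run one stage of ADCAST with $\epsilon/D^2$ in place of $\mu$. By \eqref{eq:stage} below, the expected error is at most $\epsilon$, and the expected number of iterations is $O\big(\frac1{m\pmin}\big(N+(N^{3/4}\sqrt\delta+m^{1-1/q}\sqrt{L_f})D/\sqrt\epsilon\big)\big)$.
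\end{remark}

\subsection{Related Work}
\textbf{Asynchronous Algorithms with Distributed Data.}
The closest work is \citet{gw}. Besides proving \eqref{eq:gw}, they note that Catalyst \citep{catalyst} accelerates ADSAGA to the rate in Table~\ref{tab}. They also observe that occasional short delays make the computation deeper than a synchronous one, which is the effect we exploit. Later work on heterogeneous data, such as \citet{dude} and \citet{rescaled}, treats SGD-type methods with sublinear rates.

\textbf{Sums of Non-Convex Functions without Delays.}
KatyushaX \citep{katyushax} applies momentum between epochs of a variance-reduced method, and our outer loop follows this design. Under \eqref{eq:var}, \citet{khaled} and \citet{svrs} obtain communication complexity $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ using local proximal steps, and the latter give a nearly matching lower bound. In these works a sampled client answers at once.

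\textbf{Variance Reduction and Acceleration with Delays.}
\citet{freya} and \citet{jiang} study variance reduction with delayed gradients for finding stationary points of non-convex objectives. \citet{dream} accelerate delayed gradient methods for strongly convex objectives. Keeping prompt reports and dropping late ones is an established idea \citep{chen,dutta,attia}. Using momentum to predict future iterates, in order to offset staleness, was proposed for neural network training by \citet{dana}.

\textbf{Techniques that We Borrow.}
Our gradient estimate telescopes over nested reference points, as in SNVRG \citep{snvrg}. The inner iteration is built on accelerated stochastic approximation \citep{lan12}, and its block-averaged proximal centers are modeled on gradient sliding \citep{lan16}. Theorem~\ref{thm:convex} uses the negative momentum of Katyusha \citep{katyusha} at several scales. The lower bound uses the quadratic of \citet{nesterov}, a direct sum as in \citet{zhougu}, and a depth argument in the spirit of \citet{graph}.

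\subsection{Organization}
Section~\ref{sec:alg} presents ADCAST. Section~\ref{sec:results} states the theorems and outlines the analysis, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|p\|:=(\sum_jp_j^2)^{1/2}$. The notation $O(\cdot)$ hides only absolute constants, while $\tilde O(\cdot)$ also hides logarithms. The law $\mathrm{Geom}(h)$ gives mass $h(1-h)^{g-1}$ to each integer $g\ge1$. The \emph{cost} of a procedure is $m\pmin$ times its expected number of iterations. For $b>0$, let
\[
T(b):=m^{1-1/q}b^{1/q}+b,\qquad R(b):=\lceil 17b/m\rceil,\qquad \pi(b):=\frac b{mR(b)}\le\frac1{17}.
\]
An \emph{iteration} is always one selection of a machine. Updates made inside the PS are called \emph{steps}.

\section{The ADCAST Algorithm}\label{sec:alg}
ADCAST (asynchronous distributed forecasting) has three layers.

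\paragraph{Races.}
In a \emph{race with parameter} $\pi\le1/17$, each machine has at most one task, which is a gradient difference for one of its functions. The race lasts a Poisson number of iterations, with mean $(17\pi)^{1/q}/\pmin$. Let $C_j$ be the number of times machine $j$ is selected during the race. If $C_j\ge q$, its task is complete, and the PS declares it \emph{successful} with probability $\pi/\Pr[C_j\ge q]$. All other work is dropped. Claim~\ref{cl:race} shows that this is well defined, and that the machines succeed independently with probability exactly $\pi$.

\paragraph{The sampler.}
Algorithm~\ref{alg:sample} receives $r$ pairs of points $(x_t,x_t')$. Put
\[
\Delta_i(t):=\nabla f_i(x_t)-\nabla f_i(x_t'),\qquad \Delta(t):=\frac1n\sum_i\Delta_i(t),
\]
and let ``task $(i,t)$'' mean computing $\Delta_i(t)$. The sampler first obtains a rough pilot estimate $P_t$ of each $\Delta(t)$. It then corrects each pilot with about $\beta$ further samples on average, where $\beta$ may be less than one.

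\begin{algorithm}[t]
\caption{Sampling gradient differences}\label{alg:sample}
\begin{algorithmic}
\Procedure{Sample}{$(x_t,x'_t)_{t=1}^r,\ \beta$}
\Repeat \Comment{Pilot phase}
\State Give each machine $j$ an independent uniform task in $S_j\times[r]$
\State Run a race with parameter $\pi(r\ln(2r))$
\Until{every $t\in[r]$ has occurred in a successful task}
\State For each $t$, pick one of its successful tasks $(i,t)$ uniformly; set $P_t\gets\Delta_i(t)$ and $\hat\Delta_t\gets P_t$
\State $R\gets R(r\beta)$, \ $h\gets\beta/(mR)$
\For{each of $R$ repetitions} \Comment{Correction phase}
\State $s_j\gets0$ for all $j$
\For{$\nu=0,\dots,r-1$}
\State For each $j$, draw $i_j\sim\mathrm{Uniform}(S_j)$, and $G_j\sim\mathrm{Geom}(8^{-\nu}h)$ conditioned on $G_j\le r$
\State Give machine $j$ the task $(i_j,s_j+G_j)$ if $s_j+G_j\le r$, and no task otherwise
\State Run a race with parameter $1-(1-8^{-\nu}h)^r$
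\State For each $j$ with a successful task: $s_j\gets s_j+G_j$, then $\hat\Delta_{s_j}\gets\hat\Delta_{s_j}+\frac{8^\nu}\beta(\Delta_{i_j}(s_j)-P_{s_j})$
\State For every other $j$: $s_j\gets r$
\EndFor
\EndFor
\State \Return $(\hat\Delta_t)_{t=1}^r$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Epochs and stages.}
Let $\lambda:=\mu+\delta/\sqrt N$. An epoch has $K$ steps, where $K\ge1$ is the least power of two with $K^2\ge8L_f/\lambda$. Set
\[
\eta:=\frac1{\lambda K^2},\qquad a_t:=\eta t,\qquad A_t:=\sum_{s=1}^ta_s,\qquad J:=\min\{\log_2K,\lfloor\log_2m\rfloor\}.
\]
Let $r_\ell:=2^\ell$ for $0\le\ell\le J$, and $r_{J+1}:=K$. At \emph{level} $\ell$, the steps $1,\dots,K$ are cut into consecutive \emph{blocks} of length $r_\ell$. The weights and sampling rates of the levels are
\begin{equation}\label{eq:params}
\omega_\ell:=\frac1{10}\sqrt{\frac{r_\ell}K}\ \ (1\le\ell\le J+1),\qquad \omega_0:=1-\sum_{\ell=1}^{J+1}\omega_\ell,\qquad \rho_\ell:=\frac{r_\ell^3}{\omega_\ell},\qquad \beta_\ell:=512\,\eta^2\delta^2\rho_{\ell+1}.
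\end{equation}
Summing a geometric series gives $\omega_0\ge1/2$. Hence $\rho_0\le2\le\rho_1\le\dots\le\rho_{J+1}$.

In Algorithm~\ref{alg:main}, the iterate $y_t$ is a weighted average of points $z_1,\dots,z_t$. When a level-$\ell$ block starts, the PS forecasts $y_s$ throughout the block by pretending that $z$ will stay at its mean $w^\ell$ over the preceding block. The level-$0$ forecast is the usual query point of an accelerated method. The level-$(J+1)$ forecast is the starting point $c$, whose gradient is known exactly. The sampler estimates the gradient differences between consecutive levels.

\begin{algorithm}[t]
\caption{One stage of ADCAST}\label{alg:main}
\begin{algorithmic}
\Procedure{Epoch}{$c$}
\State Collect $\nabla f_i(c)$ for all $i$; set $y_0\gets c$
\For{$t=1,\dots,K$}
\For{$\ell=J+1,J,\dots,0$ such that a level-$\ell$ block $B$ starts at $t$}
\State $w^\ell\gets$ the mean of $z_s$ over the preceding level-$\ell$ block ($w^\ell\gets c$ if $t=1$)
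\State $x_s^\ell\gets\big(A_{t-1}y_{t-1}+(A_s-A_{t-1})w^\ell\big)/A_s$ for all $s\in B$ \Comment{Forecasts}
\State If $\ell\le J$: $(\hat\Delta_s^\ell)_{s\in B}\gets\textsc{Sample}\big((x_s^\ell,x_s^{\ell+1})_{s\in B},\beta_\ell\big)$
\EndFor
\State $g_t\gets\nabla f(c)+\sum_{\ell=0}^J\hat\Delta_t^\ell$
\State $z_t\gets\arg\min_z\big\{a_t\ip{g_t}z+\sum_{\ell=0}^{J+1}\frac{\omega_\ell}{2r_\ell}|z-w^\ell|^2\big\}$
\State $y_t\gets(A_{t-1}y_{t-1}+a_tz_t)/A_t$
\EndFor
\State \Return $y_K$ and $\hat z:=\sum_{\ell=0}^{J+1}\omega_\ell\bar w^\ell$, where $\bar w^\ell$ is the mean of $z_s$ over the last level-$\ell$ block
\EndProcedure
\Procedure{Stage}{$X_0$}
\State $V_0\gets X_0$, \ $M\gets\lceil6\sqrt{\lambda/\mu}\rceil$
\For{$s=0,\dots,M-1$}
\State $\theta_s\gets2/(s+2)$, \ $c\gets(1-\theta_s)X_s+\theta_sV_s$
\State $(X_{s+1},\hat z)\gets\textsc{Epoch}(c)$, \ $V_{s+1}\gets V_s+(\hat z-c)/\theta_s$
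\EndFor
\State \Return $X_M$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Starting from $x^0$, ADCAST runs $\lceil\log_2(1/\epsilon)\rceil$ stages, each from the output of the previous one. Each stage has a budget of four times the bound on its expected number of iterations that we prove in Appendix~\ref{app:main}. A stage that would exceed its budget stops and returns its input.

\section{Convergence Results and Proof Overview}\label{sec:results}
Let $0<\epsilon\le1/2$. We call a random point $x$ \emph{$\epsilon$-accurate} if $\E[f(x)-f(x^*)]\le\epsilon\,(f(x^0)-f(x^*))$.

\begin{theorem}\label{thm:main}
Let $f$ be $L_f$-smooth and $\mu$-strongly convex, and let its components, which need not be convex, satisfy \eqref{eq:var}. Let $q\in\{2,3\}$ be as in Remark~\ref{rem:q}. For every partition into sets of equal size and every $\mathcal P$ with $\pmin>0$, ADCAST returns an $\epsilon$-accurate point within
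\[
O\left(\frac1{m\pmin}\left(N+N^{3/4}\sqrt{\frac\delta\mu}+m^{1-1/q}\sqrt{\frac{L_f}\mu}\right)\log\frac1\epsilon\right)
\]
iterations, where $N=n+m\ln m$.
\end{theorem}

For the lower bound, take $x^0=0$ and call a coordinate \emph{discovered} once it is non-zero in some reported gradient. A possibly randomized algorithm is \emph{zero-respecting} if its output is supported on discovered coordinates, and each job evaluates gradients only at points supported on coordinates discovered by the time the job is issued. The second evaluation of a job may also use the support of the first gradient. This class contains all linear-span methods, including ADSAGA and ADCAST.

\begin{theorem}\label{thm:lower}
Let $L_f\ge2\mu$ and $0<\delta\le\sqrt nL_f$. Suppose that a zero-respecting algorithm, with at most two gradients per job, returns an $\epsilon$-accurate point within $k$ iterations on every quadratic instance, in every dimension, that satisfies the hypotheses of Theorem~\ref{thm:main}. Then
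\[
k\ge\frac1{46}\left(\frac{n^{3/4}}{m\pmin}\sqrt{\frac\delta\mu}+\frac1{\|p\|}\sqrt{\frac{L_f}\mu}\right)\ln\frac1\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge m\ln m$. The optimal iteration complexity of zero-respecting algorithms is as follows.
\begin{enumerate}
\item For mean-square $\bar L$-smooth components with $\bar L\ge4\sqrt n\mu$, one gradient per job, and any $\mathcal P$, it is
\[
\Theta\Big(\frac{n^{3/4}}{m\pmin}\sqrt{\bar L/\mu}\,\log(1/\epsilon)\Big).
\]
\item For $\sqrt n\mu\le\delta\le\sqrt nL_f$, $L_f\ge2\mu$ and $p_j=\Theta(1/m)$, with either two gradients per job or quadratic components, it is
\[
\Theta\Big(\big(n^{3/4}\sqrt{\delta/\mu}+\sqrt{mL_f/\mu}\big)\log(1/\epsilon)\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $N\le2n$, and the second term of \eqref{eq:rate} dominates the first up to a constant. For the first statement, apply Theorem~\ref{thm:main} with $\delta=L_f=\bar L$ and use $m^{2/3}\le n^{3/4}$. Then apply Theorem~\ref{thm:lower} with $\delta=L_f=\bar L/\sqrt2$; its instances are mean-square $(\delta^2+L_f^2)^{1/2}$-smooth. For the second statement, use $q=2$ and $\|p\|=\Theta(m^{-1/2})$.
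\end{proof}

\begin{theorem}\label{thm:convex}
Let $f$ be $L_f$-smooth and $\mu$-strongly convex, and let each $f_i$ be convex and $L$-smooth. With one gradient per job, the algorithm of Appendix~\ref{app:convex} returns an $\epsilon$-accurate point within
\[
O\left(\frac1{m\pmin}\left(N+\sqrt{\frac{NL}\mu}+\frac{m^{2/3}L^{1/3}L_f^{1/6}}{\sqrt\mu}\right)\log\frac1\epsilon\right)
\]
iterations.
\end{theorem}

We may assume $L\le nL_f$ here (see Appendix~\ref{app:convex}). The third term is then smaller than that of ADSAGA with Catalyst by the factor $(n/m)^{5/12}(nL_f/L)^{1/12}\ge1$. It also equals $(\sqrt{mL/\mu})^{2/3}(m\sqrt{L_f/\mu})^{1/3}$, so it is at most the synchronous Katyusha rate.

We now outline the proof of Theorem~\ref{thm:main}. Its core is the following proposition, which says that an epoch acts like a proximal step of length $A_K\ge1/(2\lambda)$.

\begin{proposition}\label{prop:epoch}
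Let $f$ be convex and $L_f$-smooth, and assume \eqref{eq:var}. Then $\textsc{Epoch}(c)$ has cost $O(N+m^{1-1/q}\sqrt{L_f/\lambda})$, and for every fixed $u$,
\[
A_K\,\E[f(y_K)-f(u)]+\tfrac12\E|\hat z-u|^2\le\tfrac12|c-u|^2 .
\]
\end{proposition}

Collecting $b$ fresh gradient differences costs about $T(b)$, so small batches are expensive per sample. An epoch needs about $N$ samples and $K$ sequential steps. Dividing the samples evenly among the steps would cost $K\,T(N/K)$, which is about $NK^{1-1/q}$ when $m\approx N$. Most samples must therefore be requested long before they are used, in large batches that serve many steps.

This creates a risk of bias. If a machine contributed at most once to a batch, then after its sample was used its data could not appear in the remaining steps. The sampler avoids this by letting a machine contribute repeatedly, with geometrically decreasing probabilities and correspondingly increasing weights. Say that a machine \emph{fires at $t$} when one of its corrections is added to $\hat\Delta_t$.

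\begin{lemma}[Unbiased Sampling]\label{lem:sample}
Fix the input of \textsc{Sample}. Let $\mathcal H_t$ be generated by the indices of all pilots and by all firings, with their indices, at positions before $t$. Then
\[
\E[\hat\Delta_t\mid\mathcal H_t]=\Delta(t),\qquad \E|\hat\Delta_t-\Delta(t)|^2\le\frac4{\beta n}\sum_i|\Delta_i(t)-\Delta(t)|^2,
\]
and the cost is $O(T(r\ln(2r))+T(r\beta))$. If the pilot phase is skipped and $P_t:=0$, the identity still holds, the variance is at most $\frac2{\beta n}\sum_i|\Delta_i(t)|^2$, and the cost is $O(T(r\beta))$.
\end{lemma}

By \eqref{eq:var}, the variance at level $\ell$ is thus governed by the distance between two forecasts. The next lemma bounds the forecast errors by quantities that also appear, with a negative sign, in the descent inequality. Let $w_t^\ell$ be the value of $w^\ell$ at step $t$, and put
\[
Y_\ell:=\frac{\omega_\ell}{r_\ell}\sum_{t=1}^K|z_t-w_t^\ell|^2\qquad(0\le\ell\le J+1).
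\]

\begin{lemma}[Forecast]\label{lem:forecast}
For arbitrary vectors $g_1,\dots,g_K$ and $u$, and every level $\ell$,
\begin{align}
\sum_{t=1}^Ka_t\ip{g_t}{z_t-u}&\le\frac12|c-u|^2-\frac12|\hat z-u|^2-\frac12\sum_{\ell'=0}^{J+1}Y_{\ell'},\label{eq:regret}\\
\sum_{t=1}^Ka_t^2|y_t-x_t^\ell|^2&\le4\eta^2\rho_\ell Y_\ell.\label{eq:forecast}
\end{align}
\end{lemma}

The rates $\beta_\ell$ are chosen so that the negative terms in \eqref{eq:regret} absorb all of the variance. A block of length $r$ below level $J$ then needs only $O(N(r/K)^{7/2})$ correction samples. Since $7/2>q$, the costs of these levels form a geometric series with sum $O(N)$. The pilots account for the remaining cost $O(m^{1-1/q}K)$.

\section{Conclusion and Open Questions}\label{sec:conc}
We have shown that linear convergence with distributed data and stochastic delays does not require convex components. For mean-square smooth sums, the optimal serial rate is attainable with one gradient per iteration on up to $n/\ln n$ machines of comparable speed. Several questions remain.
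\begin{enumerate}
\item With one gradient per job and non-quadratic components, can the factor $m^{2/3}$ in Theorems~\ref{thm:main} and~\ref{thm:convex} be lowered to $\sqrt m$?
\item Can the delay term $\|p\|^{-1}\sqrt{L_f/\mu}$ of Theorem~\ref{thm:lower} be attained when the speeds are very unequal?
\item Can the full gradients be avoided, so that $n$ replaces $N$?
\item Does Theorem~\ref{thm:lower} hold for all randomized algorithms?
\end{enumerate}

\appendix
\section{Proof of ADCAST Convergence}\label{app:main}
We first deduce the theorem from Proposition~\ref{prop:epoch}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a stage with no budget. Condition on the history before epoch $s$, and apply the proposition with $u=(1-\theta_s)X_s+\theta_sx^*$. Then $c-u=\theta_s(V_s-x^*)$ and $\hat z-u=\theta_s(V_{s+1}-x^*)$. Write $F_s:=\E[f(X_s)-f(x^*)]$. Bounding $f(u)$ by convexity gives
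\[
\frac{A_K}{\theta_s^2}F_{s+1}+\frac12\E|V_{s+1}-x^*|^2\le\frac{A_K(1-\theta_s)}{\theta_s^2}F_s+\frac12\E|V_s-x^*|^2 .
\]
We have $\theta_0=1$ and $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$ for $s\ge1$, so these inequalities telescope. Since $A_K\ge1/(2\lambda)$,
\begin{equation}\label{eq:stage}
F_M\le\frac{4\lambda}{(M+1)^2}|X_0-x^*|^2 .
\end{equation}
Strong convexity and $M\ge6\sqrt{\lambda/\mu}$ now give $F_M\le F_0/4$. As $M\le7\sqrt{\lambda/\mu}$, the cost of the stage is
\[
O\Big(N\sqrt{\lambda/\mu}+m^{1-1/q}\sqrt{L_f/\mu}\Big)=O\Big(N+N^{3/4}\sqrt{\delta/\mu}+m^{1-1/q}\sqrt{L_f/\mu}\Big).
\]
By Markov's inequality, the budget is exceeded with probability at most $1/4$. Errors are non-negative, so the stage with a budget has expected error at most $F_0/4+F_0/4$. Thus each stage halves the expected error, and the theorem follows.
\end{proof}

\subsection{Races and the Sampler}
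\begin{claim}\label{cl:race}
In a race with parameter $\pi\le1/17$, the machines succeed with probability $\pi$, independently of one another, of their tasks and of the past. The race costs $m(17\pi)^{1/q}$. Moreover, $R(b)$ races with parameter $\pi(b)$ cost $O(T(b))$, and collecting all $n$ gradients at one point costs at most $3N$.
\end{claim}
\begin{proof}
Let $\tau=(17\pi)^{1/q}\le1$. By Poisson splitting, the $C_j$ are independent Poisson variables with means $\tau p_j/\pmin\ge\tau$. So $\Pr[C_j\ge q]\ge e^{-\tau}\tau^q/q!\ge\tau^q/(6e)\ge\pi$. The acceptance probability is therefore at most one, and the first two statements follow. If $R(b)=1$, the cost of the races is $m(17b/m)^{1/q}$. Otherwise it is at most $mR(b)\le34b$.

To collect all gradients, it suffices that each machine be selected $n/m+1$ times. Place the iterations at the arrivals of a unit-rate Poisson process. Machine $j$ then finishes at a time $\tau_j$ that is a sum of $n/m+1$ independent exponentials of rate $p_j$, so $\E e^{\pmin\tau_j/2}\le2^{n/m+1}$. By Wald's identity and Jensen's inequality, the expected number of iterations is
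\[
\E\max_j\tau_j\le\frac2{\pmin}\ln\big(m\,2^{n/m+1}\big)\le\frac{3N}{m\pmin}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{Pilots.} By Claim~\ref{cl:race}, the joint law of the successful tasks is invariant under permuting the machines, and under permuting the indices within a machine. Hence the index of each pilot is uniform on $[n]$, and
\begin{equation}\label{eq:pilot}
\E\,\frac1n\sum_i|\Delta_i(t)-P_t|^2=\frac2n\sum_i|\Delta_i(t)-\Delta(t)|^2 .
\end{equation}
Let $b=r\ln(2r)$. A group of $R(b)$ races misses a given $t$ with probability $(1-\pi(b)/r)^{mR(b)}\le e^{-b/r}=1/(2r)$. So each group covers every $t$ with probability at least $1/2$, and the expected number of races is at most $2R(b)$. By Wald's identity the phase costs $O(T(b))$.

\emph{Corrections.} We have $rh=\pi(r\beta)\le1/17$, so race $\nu$ has parameter at most $8^{-\nu}\pi(r\beta)$. As $q\le3$, it costs at most $2^{-\nu}$ times as much as a race with parameter $\pi(r\beta)$. The phase therefore costs $O(T(r\beta))$.

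Call a pair consisting of a machine and a repetition a \emph{thread}. By Claim~\ref{cl:race}, the firings of the $mR$ threads are independent of one another and of the pilots. Suppose that a thread has fired $\nu$ times, most recently at $s$ (with $s=0$ if $\nu=0$), and put $h_\nu=8^{-\nu}h$. The parameter of its next race is exactly $\Pr[\mathrm{Geom}(h_\nu)\le r]$, which cancels the conditioning on $G_j$. So for $s+g\le r$, its next firing is at $s+g$ with probability $h_\nu(1-h_\nu)^{g-1}$.

Equivalently, given $\mathcal H_t$, a thread of machine $j$ with $\nu$ firings before $t$ fires at $t$ with probability $h_\nu$. It does so independently of the other threads, and with an index uniform on $S_j$. Since $h=\beta/(mR)$, its contribution to $\hat\Delta_t$ has conditional mean and second moment
\[
\frac1{nR}\sum_{i\in S_j}(\Delta_i(t)-P_t)\qquad\text{and}\qquad\frac{8^\nu}{\beta nR}\sum_{i\in S_j}|\Delta_i(t)-P_t|^2 .
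\]
Summed over all threads, the means give $\Delta(t)-P_t$. This proves unbiasedness. Every race has parameter at most $1/17$, so a thread fires at least $a$ times with probability at most $17^{-a}$. Thus $\E8^\nu\le\sum_{a\ge0}(8/17)^a<2$. Adding the conditional variances, and using that $\nu$ is independent of the pilots, we get
\[
\E|\hat\Delta_t-\Delta(t)|^2\le\frac2\beta\,\E\,\frac1n\sum_i|\Delta_i(t)-P_t|^2 .
\]
The two variance bounds follow from \eqref{eq:pilot} and from $P_t=0$, respectively.
\end{proof}

Next we combine calls whose inputs are chosen adaptively. We state the claim in a form that also covers Appendix~\ref{app:convex}.

\begin{claim}\label{cl:nest}
Consider nested blocks with lengths $1=r_0\mid r_1\mid\dots\mid r_{J+1}$. Suppose that the points $x_t^\ell$ in each level-$\ell$ block are deterministic functions of the $g_s$ preceding that block. For $\ell\le J$, let the $\hat\Delta_t^\ell$ come from one call of \textsc{Sample} per block, on the pairs $(x_t^\ell,x_t^{\ell+1})$. Put
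\[
g_t=\nabla f(x_t^{J+1})+\sum_{\ell=0}^J\hat\Delta_t^\ell,\qquad e_t:=g_t-\nabla f(x_t^0).
\]
Then $\E[e_t\mid g_1,\dots,g_{t-1}]=0$ and $\E|e_t|^2\le\sum_{\ell=0}^J\E v_t^\ell$, where $v_t^\ell$ is the variance bound of Lemma~\ref{lem:sample} for the pair $(x_t^\ell,x_t^{\ell+1})$.
\end{claim}
\begin{proof}
Call the pilot indices and the indexed firings of a call its \emph{seed}. Seeds are determined by the machine selections and the coins of the PS, and do not depend on the input points. Each call uses fresh selections and coins, so the seeds are independent, and we may regard them all as drawn in advance. They take finitely many values, so all expectations are finite.

Let $\mathcal F_t$ be generated by the pilot indices of all calls and by all indexed firings at steps before $t$. By induction, $g_1,\dots,g_{t-1}$ are $\mathcal F_t$-measurable, and hence so are all the points $x_t^\ell$. By telescoping,
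\[
e_t=\sum_{\ell=0}^J\big(\hat\Delta_t^\ell-\nabla f(x_t^\ell)+\nabla f(x_t^{\ell+1})\big).
\]
The summands come from distinct calls. Given $\mathcal F_t$, the firings of these calls at step $t$ are independent, and have the conditional law found in the proof of Lemma~\ref{lem:sample}. The summands are therefore conditionally independent and centered, and their second moments add. Finally, the input of a call depends only on steps before its block, and so only on the seeds of other calls. It is thus independent of the call's own seed, and Lemma~\ref{lem:sample} applies conditionally on it.
\end{proof}

\subsection{Analysis of One Epoch}
\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
The optimality condition for $z_t$ is $a_tg_t=\sum_\ell\frac{\omega_\ell}{r_\ell}(w_t^\ell-z_t)$. Hence
\[
a_t\ip{g_t}{z_t-u}=\sum_{\ell=0}^{J+1}\frac{\omega_\ell}{2r_\ell}\Big(|w_t^\ell-u|^2-|z_t-u|^2-|z_t-w_t^\ell|^2\Big).
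\]
Fix a level-$\ell$ block $B$. Let $w$ be the value of $w^\ell$ on $B$, and let $w^+$ be the mean of $z_t$ over $B$. By convexity,
\[
\frac1{r_\ell}\sum_{t\in B}\big(|w-u|^2-|z_t-u|^2\big)\le|w-u|^2-|w^+-u|^2 .
\]
Over the blocks of level $\ell$, the right side telescopes to $|c-u|^2-|\bar w^\ell-u|^2$. Since $\sum_\ell\omega_\ell=1$ and $\sum_\ell\omega_\ell|\bar w^\ell-u|^2\ge|\hat z-u|^2$, we obtain \eqref{eq:regret}.

For $t\in B$, the definitions give
\begin{equation}\label{eq:diff}
y_t-x_t^\ell=\frac1{A_t}\sum_{s\in B,\ s\le t}a_s(z_s-w).
\end{equation}
For $s\le t$ we have $a_ta_s/A_t\le a_t^2/A_t\le2\eta$. By Cauchy--Schwarz, $a_t^2|y_t-x_t^\ell|^2\le4\eta^2r_\ell\sum_{s\in B}|z_s-w|^2$. Summing over the $r_\ell$ steps of $B$, and then over the blocks, gives $4\eta^2r_\ell^2\sum_t|z_t-w_t^\ell|^2=4\eta^2\rho_\ell Y_\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
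\emph{Descent.} Let $l_t$ be the linearization of $f$ at $x_t^0$, so that $l_t\le f$. By \eqref{eq:diff}, $y_t-x_t^0=\frac{a_t}{A_t}(z_t-w_t^0)$. Smoothness and $a_t^2/A_t\le2\eta$ give
\begin{align*}
A_tf(y_t)&\le A_{t-1}l_t(y_{t-1})+a_tl_t(z_t)+\eta L_f|z_t-w_t^0|^2\\
&\le A_{t-1}f(y_{t-1})+a_tf(u)+a_t\ip{g_t-e_t}{z_t-u}+\eta L_f|z_t-w_t^0|^2 .
\end{align*}
Since $\eta L_f\le1/8$ and $\omega_0\ge1/2$, the last terms sum to at most $Y_0/4$.

Claim~\ref{cl:nest} applies, because $x_t^{J+1}=c$. Let $\Gamma=\sum_\ell\omega_\ell/r_\ell\ge1/2$. The optimality condition shows that $z_t+a_te_t/\Gamma$ is a function of $g_1,\dots,g_{t-1}$. Therefore
\[
-a_t\E\ip{e_t}{z_t-u}=\frac{a_t^2}\Gamma\E|e_t|^2\le2a_t^2\,\E|e_t|^2 .
\]
Summing over $t$ and using \eqref{eq:regret},
\begin{equation}\label{eq:almost}
A_K\E[f(y_K)-f(u)]+\frac12\E|\hat z-u|^2\le\frac12|c-u|^2-\frac14\sum_{\ell=0}^{J+1}\E Y_\ell+2\sum_ta_t^2\,\E|e_t|^2 .
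\end{equation}

\emph{Variance.} By Claim~\ref{cl:nest} and \eqref{eq:var}, $\E|e_t|^2\le\sum_{\ell\le J}\frac{4\delta^2}{\beta_\ell}\E|x_t^\ell-x_t^{\ell+1}|^2$. Compare both forecasts with $y_t$, and use \eqref{eq:forecast} and $\rho_\ell\le\rho_{\ell+1}$. This gives
\[
\sum_ta_t^2|x_t^\ell-x_t^{\ell+1}|^2\le8\eta^2\rho_{\ell+1}(Y_\ell+Y_{\ell+1}).
\]
With $\beta_\ell$ as in \eqref{eq:params}, it follows that
\[
2\sum_ta_t^2\,\E|e_t|^2\le\frac18\sum_{\ell=0}^J\E[Y_\ell+Y_{\ell+1}]\le\frac14\sum_{\ell=0}^{J+1}\E Y_\ell .
\]
Together with \eqref{eq:almost}, this proves the inequality in the proposition.

\emph{Cost.} The full gradient costs at most $3N$. Level $\ell\le J$ makes $K/r_\ell$ calls. Since $(J+1)^2=O(\sqrt m)$, the pilot phases cost, up to a constant factor,
\[
\sum_{\ell=0}^J\frac K{2^\ell}T\big((\ell+1)2^\ell\big)=O\big(Km^{1-1/q}+K(J+1)^2\big)=O\big(Km^{1-1/q}\big).
\]
For the correction phases, $\delta^2\le N\lambda^2$ gives $\eta^2\delta^2\le N/K^4$, and so $\beta_\ell=O(Nr_{\ell+1}^{5/2}K^{-7/2})$. For $\ell<J$ this means $r_\ell\beta_\ell=O(N(r_\ell/K)^{7/2})$. Hence
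\[
\sum_{\ell<J}\frac K{r_\ell}T(r_\ell\beta_\ell)=O\left(\sum_{\ell<J}\Big[m^{1-1/q}N^{1/q}\Big(\frac{r_\ell}K\Big)^{\frac7{2q}-1}+N\Big(\frac{r_\ell}K\Big)^{5/2}\Big]\right)=O(N),
\]
because $m\le N$ and $\frac7{2q}-1\ge\frac16$. At level $J$ we have $\beta_J=O(N/K)$, and either $r_J=K$ or $r_J>m/2$. Since $T(b)\le m+2b$, the corrections at this level cost $O(Km/r_J+K\beta_J)=O(K+N)$. The total is $O(N+Km^{1-1/q})$, and $K\le1+6\sqrt{L_f/\lambda}$ completes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
We use a version of Nesterov's quadratic.

\begin{lemma}\label{lem:chain}
For all $\Lambda>0$ and $d\ge2$, there is a convex $\Lambda$-smooth quadratic $\psi$ on $\mathbb R^d$ with the following property. Let $\phi:=\psi+\frac\mu2|\cdot|^2$, and let $v$ be supported on the first $a$ coordinates, where $0\le a<d$. Then $\nabla\psi(v)$ is supported on the first $a+1$ coordinates, and
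\[
\phi(v)-\min\phi\ge e^{-4a\sqrt{\mu/\Lambda}}\,(\phi(0)-\min\phi)>0 .
\]
\end{lemma}
\begin{proof}
Define $\xi>0$ by $\cosh\xi=1+2\mu/\Lambda$, so that $\xi\le2\sqrt{\mu/\Lambda}$. Put $\sigma=e^{-\xi}$, $\zeta=\mu+\Lambda(1-\sigma)/4$, and
\[
Q_a(v):=\frac\mu2\sum_{b>a}v_b^2+\frac\Lambda8\Big(\sum_{a<b<d}(v_b-v_{b+1})^2+(1-\sigma)v_d^2\Big),\qquad\phi(v):=Q_0(v)-\zeta v_1 .
\]
The Hessian of $\psi=\phi-\frac\mu2|\cdot|^2$ is tridiagonal, and by Gershgorin's theorem its spectrum lies in $[0,\Lambda]$. This gives the statements about $\psi$.

Let $v_b^*=\sigma^{b-1}$. Using $\sigma+\sigma^{-1}=2+4\mu/\Lambda$, one checks that $\nabla Q_a(v^*)$ vanishes except in coordinate $a+1$, where it equals $\zeta\sigma^a$. So $v^*$ minimizes $\phi$, and $Q_a(v^*)=\frac12\ip{v^*}{\nabla Q_a(v^*)}=\zeta\sigma^{2a}/2$. For $v$ supported on the first $a$ coordinates,
\[
\phi(v)-\min\phi=Q_0(v-v^*)\ge Q_a(v^*)=\sigma^{2a}Q_0(v^*)=\sigma^{2a}(\phi(0)-\min\phi).\qedhere
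\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one instance for each term. Both use Lemma~\ref{lem:chain} with $d=2k+2$.

\emph{The slowest machine.} Choose $j$ with $p_j=\pmin$, and let $\Lambda=\delta/(2\sqrt n)\le L_f/2$. The variable $x$ consists of one vector $x_{[i]}\in\mathbb R^d$ for each $i\in S_j$. Set
\[
f_i(x)=\tfrac\mu2|x|^2+n\,\psi(x_{[i]})\quad(i\in S_j),\qquad f_i(x)=\tfrac\mu2|x|^2\quad(i\notin S_j).
\]
Then $f(x)=\sum_{i\in S_j}\phi(x_{[i]})$ is $\mu$-strongly convex, and it is $L_f$-smooth since $\mu+\Lambda\le L_f$. The common term does not affect the left side of \eqref{eq:var}, and a variance is at most a second moment. So that side is at most $\frac1n\sum_{i\in S_j}n^2\Lambda^2|x_{[i]}-y_{[i]}|^2\le\delta^2|x-y|^2$.

Let $k_i$ be the number of gradients of $f_i$ reported in the first $k$ iterations. Only these gradients can discover coordinates of $x_{[i]}$, and each discovers at most the next one. So part $i$ of the output is supported on its first $k_i$ coordinates. Also $\E\sum_{i\in S_j}k_i\le2k\pmin$. By Lemma~\ref{lem:chain} and Jensen's inequality,
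\[
\epsilon\ge\E\,\frac mn\sum_{i\in S_j}e^{-4k_i\sqrt{\mu/\Lambda}}\ge\exp\Big(-\frac{8km\pmin}n\sqrt{\frac\mu\Lambda}\Big).
\]
Thus $k\ge\frac{n^{3/4}}{12m\pmin}\sqrt{\delta/\mu}\,\ln(1/\epsilon)$.

\emph{The depth of the schedule.} Let $\Lambda=L_f/2$ and $f_i=\phi$ for all $i$. Identify a completed job with the pair $(a,b)$ of iterations at which it was issued and reported. A \emph{chain} is a sequence of jobs with $1\le a_1<b_1\le a_2<b_2\le\dots\le k$. Let $H$ be the largest number of jobs in a chain. By induction, if the longest chain ending with a given job has $g$ jobs, then the gradients of that job are supported on the first $2g$ coordinates. So the output is supported on the first $2H$ coordinates.

Let $\tau=1/\|p\|$. A chain contains at most $k/\tau$ jobs with $b-a>\tau$. Each of its other jobs is a pair of iterations, at distance at most $\tau$, that select the same machine. The expected number of such pairs is at most $k\tau\|p\|^2$. Hence $\E H\le2k\|p\|$. By Lemma~\ref{lem:chain} and Jensen's inequality, $\epsilon\ge\exp(-16k\|p\|\sqrt{2\mu/L_f})$. Thus $k\ge\frac1{23\|p\|}\sqrt{L_f/\mu}\,\ln(1/\epsilon)$.

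Averaging the two bounds proves the theorem.
\end{proof}

\section{Rates for Convex Components}\label{app:convex}
In this appendix $q=3$. We may assume that $\chi:=L/L_f$ lies in $[1,n]$. Indeed, $f$ is $L$-smooth, and each $f_i$ is $nL_f$-smooth because both $f_i$ and $nf-f_i$ are convex. Lowering $L_f$ or $L$ accordingly only strengthens Theorem~\ref{thm:convex}.

We describe one stage, started at a point $c$. Let $\theta=\frac12\sqrt{\mu/L_f}\le\frac12$, and let $K$ be the least power of two that is at least $9/\theta$. Let $\bar r=2^{J+1}\ge2$ be the smaller of $K$ and the least power of two that is at least $2\sqrt{N/\chi}$. Use blocks of length $r_\ell=2^\ell$ for $0\le\ell\le J+1$, and put
\[
\gamma_\ell=\frac{r_\ell^{-1/2}+(r_\ell/\bar r)^{1/2}}{7r_\ell}\ \ (1\le\ell\le J+1),\qquad\gamma_0=1-\sum_{\ell\ge1}\gamma_\ell,\qquad\beta_\ell=\frac{32\chi}{\gamma_{\ell+1}} .
\]
Then $\gamma_1\ge\gamma_2\ge\cdots$ and $\sum_{\ell\ge1}r_\ell\gamma_\ell\le1$. In particular, $\gamma_0\in[0,1]$.

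Let $\tilde y_t^\ell$ be the mean of $y_s$ over the level-$\ell$ block preceding the one that contains $t$, with $\tilde y_t^\ell=c$ in the first block. Starting from $z_0=c$, perform for $t=1,\dots,K$ the updates
\[
x_t^0=\theta z_{t-1}+(1-\theta)\sum_{\ell=0}^{J+1}\gamma_\ell\tilde y_t^\ell,\qquad z_t=z_{t-1}-\frac{g_t}{\theta L_f},\qquad y_t=x_t^0+\theta(z_t-z_{t-1}).
\]
Here $g_t$ is the estimate of Claim~\ref{cl:nest}, with $x_t^\ell=\tilde y_t^\ell$ for $\ell\ge1$, with rates $\beta_\ell$, and without pilots. One full gradient is collected in each block of level $J+1$. The stage returns $\frac1K\sum_ty_t$. Stages are repeated and budgeted as in ADCAST.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $D_t^\ell=f(\tilde y_t^\ell)-f(x_t^0)-\ip{\nabla f(x_t^0)}{\tilde y_t^\ell-x_t^0}\ge0$. A convex $L$-smooth function $f_i$ satisfies $|\nabla f_i(y)-\nabla f_i(x)|^2\le2L(f_i(y)-f_i(x)-\ip{\nabla f_i(x)}{y-x})$ \citep[Theorem 2.1.5]{nesterov}. Comparing both points with $x_t^0$ gives
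\[
\frac1n\sum_i|\nabla f_i(x_t^\ell)-\nabla f_i(x_t^{\ell+1})|^2\le4L\big(\mathbf 1_{\ell\ge1}D_t^\ell+D_t^{\ell+1}\big).
\]
By Claim~\ref{cl:nest} and the choice of $\beta_\ell$,
\begin{equation}\label{eq:cvar}
\frac{\E|e_t|^2}{L_f}\le\frac14\sum_{\ell=0}^J\gamma_{\ell+1}\E\big[\mathbf 1_{\ell\ge1}D_t^\ell+D_t^{\ell+1}\big]\le\frac12\sum_{\ell=1}^{J+1}\gamma_\ell\,\E D_t^\ell .
\end{equation}
Since $y_t=\theta z_t+(1-\theta)\sum_\ell\gamma_\ell\tilde y_t^\ell$, smoothness and convexity give
\[
f(y_t)\le\theta f(x^*)+(1-\theta)\sum_\ell\gamma_\ell\big(f(\tilde y_t^\ell)-D_t^\ell\big)+\theta\ip{g_t-e_t}{z_t-x^*}+\frac{\theta^2L_f}2|z_t-z_{t-1}|^2 .
\]
The update of $z_t$ gives
\[
\theta\ip{g_t}{z_t-x^*}=\frac{\theta^2L_f}2\big(|z_{t-1}-x^*|^2-|z_t-x^*|^2-|z_t-z_{t-1}|^2\big).
\]
Also $-\theta\,\E\ip{e_t}{z_t-x^*}=\E|e_t|^2/L_f$. By \eqref{eq:cvar} and $1-\theta\ge1/2$, this is absorbed by the terms $D_t^\ell$. Writing $F_t=\E[f(y_t)-f(x^*)]$ and $F_0=f(c)-f(x^*)$, we obtain
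\[
F_t\le(1-\theta)\sum_\ell\gamma_\ell\,\E[f(\tilde y_t^\ell)-f(x^*)]+\frac\mu8\,\E\big[|z_{t-1}-x^*|^2-|z_t-x^*|^2\big].
\]
By convexity, $\sum_{t=1}^K\E[f(\tilde y_t^\ell)-f(x^*)]\le r_\ell F_0+\sum_{t=1}^KF_t$. Sum over $t$, and use $\sum_{\ell\ge0}r_\ell\gamma_\ell\le2$ and $\frac\mu2|c-x^*|^2\le F_0$. This yields $\theta\sum_{t=1}^KF_t\le\frac94F_0$. As $K\theta\ge9$, the output of the stage has expected error at most $F_0/4$.

It remains to bound the cost. The full gradients cost $O(NK/\bar r)=O(N+K\sqrt{N\chi})$. We have $r_\ell\beta_\ell=O(\chi\min\{r_\ell^{5/2},\,r_\ell^{3/2}\bar r^{1/2}\})$. By Lemma~\ref{lem:sample}, the calls to the sampler cost
\[
O\Big(\sum_{\ell=0}^J\frac K{r_\ell}\big(m^{2/3}\chi^{1/3}r_\ell^{5/6}+\chi\,r_\ell^{3/2}\bar r^{1/2}\big)\Big)=O\big(Km^{2/3}\chi^{1/3}+K\chi\bar r\big).
\]
Since $\bar r\le4\sqrt{N/\chi}$ and $K=O(\sqrt{L_f/\mu})$, a stage costs $O\big(N+\sqrt{NL/\mu}+m^{2/3}L^{1/3}L_f^{1/6}/\sqrt\mu\big)$. The budget argument in the proof of Theorem~\ref{thm:main} finishes the proof.
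\end{proof}

\end{document}
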